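# Privacy Noise Absorbs the Sampling Error in Wasserstein Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust optimization is used to train predictors on locally privatized data. Existing methods center a Wasserstein ball at the noisy samples and take its radius to be the size of the noise plus a sampling term of order $N^{-1/d}$. We ask whether the sampling term is needed once the noise has been paid for. We prove that, beyond a finite sample size, its contribution to the worst-case expected distance is exactly zero. This happens for every transport cost if and only if the mechanism satisfies pure local differential privacy, and the sample size required for all $\epsilon$-private mechanisms is $\Theta(e^{2\epsilon})$. For Gaussian noise of level $\sigma$ on data of diameter $\Delta$, the dimension-free threshold is $\Delta/\sigma=(1+o(1))\sqrt{2\log N}$. When only the inputs are perturbed, the exponent of the remaining sampling term depends on the target dimension alone.

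**Index Terms.** Differential privacy, distributionally robust optimization, federated learning, optimal transport.

## I. Introduction

Federated traffic prediction lets network operators train a common model without pooling their raw measurements. Since model updates can still leak information, each client may also perturb its inputs before training. The client then learns from a distribution that differs from the one it must predict. The BAFDP algorithm of Ma, Yang, and Jiao [1] handles this mismatch by optimizing over a Wasserstein ball around the noisy samples. Following [2], [3], its radius is

$$\rho=\eta+\sigma\sqrt d. \tag{1}$$

Here $\sigma$ is the noise level per coordinate, $d=d_x+d_y$ is the total dimension of inputs and targets, and $\eta$ is the sampling radius of [4]. For $N$ samples and $d\ge3$, $\eta$ has order $N^{-1/d}$. A traffic window contains many hourly and daily lags, so $\eta$ barely decreases with $N$.

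However, Eq. (1) comes from a triangle inequality between two effects that work against each other. Noise moves a point mass by its full size, but a point mass has no sampling error. A spread-out distribution has sampling error, but its noisy samples can be matched to points closer than those that generated them. It is therefore natural to ask: *how much of $\eta$ is needed once the noise has been paid for?*

We show that the saving from rematching can pay for the entire sampling error. The paper makes three contributions.

- **A characterization of local privacy.** A mechanism absorbs the sampling error for every cost, at some finite sample size, if and only if it satisfies pure local differential privacy. The worst-case sample size is $\Theta(e^{2\epsilon})$, on any data space.
- **A sharp Gaussian threshold.** For $q\in\{1,2\}$, the worst-case mean of $W_q^q$ equals the $q$-th moment of the noise up to $\Delta/\sigma=(1-o(1))\sqrt{2\log N}$. The constant $\sqrt2$ is optimal.
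- **A smaller uncertainty set.** When targets are left unperturbed, as in [1], [3], the term $N^{-1/(d_x+d_y)}$ becomes $N^{-1/\max\{d_y,2\}}$, with an extra logarithm if $d_y=2$. The exponent is optimal.

Section II reviews earlier work, and Section III formulates the problem. Section IV constructs the transport plans, Section V states the theorems, and Section VI concludes. The longer proofs are in the appendices.

## II. Related Work

### A. Distributionally Robust Optimization

Mohajerin Esfahani and Kuhn [5] calibrated Wasserstein balls with the bounds of Fournier and Guillin [4]. Fournier [6] later gave explicit constants for the expected distance. Farokhi [3] added the noise term for locally private data, and Shi *et al.* [2] and Ma *et al.* [1] used the sum in federated learning. Gao [7] obtained smaller radii by restricting the class of losses, but those balls need not contain the true distribution.

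### B. Smoothed Empirical Measures

Goldfeld *et al.* [8] proved parametric rates when both the empirical and the true distribution are smoothed by a Gaussian kernel. Their $\chi^2$ computation, applied to the posterior kernel, gives the strongest bound we can extract from earlier work for fully perturbed data. In the notation of Section III, it reads

$$\mathbb E\,W_1(P,Q_N)\le\mathbb E\|v\|+\frac{\Delta}{2}\sqrt{e^{\Delta^2/\sigma^2}/N}. \tag{2}$$

However, the remainder is always positive, and the bound is uninformative once $\Delta/\sigma$ passes about $\sqrt{\log N}$. It also does not cover unperturbed continuous targets. Rigollet and Weed [9] related entropic transport to deconvolution, and Reshetova *et al.* [10] used this relation to learn from privatized data. Those methods fit a new distribution, whereas we keep the center used in [1].

### C. Channel Simulation

Assigning a posterior to each point of a random codebook is the soft-covering construction, as in Cuff [11]. Yu and Tan [12] studied exact channel synthesis, and Liu *et al.* [13] simulated private mechanisms exactly with variable-length codes. Our problem has $N$ independent codewords, and each must receive mass exactly $1/N$ for every realization of the codebook.

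Several of our tools are borrowed. The necessary condition (11) is the inequality in Border's theorem on auctions [14]. The common minorant in Appendix A is a version of the privacy blanket of Balle *et al.* [15], and the telescoping step there is Rådström's cancellation argument [16]. Appendix C uses recursive bisection in the spirit of [17].

## III. Problem Formulation

Each normal client builds its own uncertainty set, so we consider one client. Byzantine clients and asynchronous updates do not affect this step.

### A. Differential Privacy

A mechanism is a Markov kernel $K=(K_x)_{x\in\mathcal X}$ between standard Borel spaces. It is *$\epsilon$-locally differentially private* ($\epsilon$-LDP) if $K_x(A)\le e^\epsilon K_{x'}(A)$ for all $x,x'$ and all measurable $A$. We write $K_xf=\int f\,dK_x$.

The *Gaussian mechanism* acts on a compact set $\mathcal X\subset\mathbb R^{d_x}$ of Euclidean diameter $\Delta$, where $d_x\ge2$. It outputs $x+v$ with $v\sim\mathcal N(0,\sigma^2I)$. It satisfies only $(\epsilon,\delta)$-privacy, with the classical calibration $\sigma=\Delta\sqrt{2\log(1.25/\delta)}/\epsilon$ for $\epsilon<1$.

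### B. Learning from Noisy Samples

Let $X_1,\dots,X_N$ be independent with law $P$, and let $Z_j\sim K_{X_j}$. As in [3], the noise is drawn independently for each sample. We write $(X,Z)$ for a generic pair, $Q$ for the law of $Z$, and $Q_N=\frac1N\sum_j\delta_{Z_j}$.

### C. Uncertainty Set

For a measurable cost $c\ge0$, let $\mathrm{OT}_c(P,Q_N)$ be the infimum of the expected cost over couplings of $P$ and $Q_N$. The cost $\|x-z\|^q$ gives $W_q^q$.

**Definition 1** (Absorption). The mechanism *absorbs the sampling error at size $N$* for the cost $c$ if

$$\mathbb E\,\mathrm{OT}_c(P,Q_N)\le\mathbb E\,c(X,Z)\qquad\text{for every }P. \tag{3}$$

The left side is nonincreasing in $N$. Indeed, $Q_{N+1}$ is the average of its leave-one-out versions, and $\mathrm{OT}_c$ is convex. A point mass gives equality in Eq. (3). For additive noise and the cost $\|x-z\|^q$, absorption is therefore the identity

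$$\sup_P\ \mathbb E\,W_q^q(P,Q_N)=\mathbb E\|v\|^q. \tag{4}$$

## IV. Method

### A. Transport Plans

In this section, $K$ is $\epsilon$-LDP or Gaussian. The cost is integrable under both $P\otimes Q$ and the law of $(X,Z)$. Integrals over $x$ and $x'$ are with respect to $P$, and integrals over $z$ are with respect to $Q$.

A *coupling density* is a function $r(x,z)\ge0$ that integrates to one in each variable. The pair $(X,Z)$ has the coupling density $\ell(x,z)=dK_x/dQ(z)$.

Given probability densities $\pi_1,\dots,\pi_N$ with respect to $P$, put $\bar\pi=\frac1N\sum_j\pi_j$. Their cost is $\frac1N\sum_j\int c(x,Z_j)\pi_j(x)$. They form a *plan* if $\bar\pi\equiv1$, and plans are exactly the couplings of $P$ with a uniformly chosen sample. Finally, let

$$g_{xx'}(z)=c(x',z)-c(x,z).$$

### B. Exchange-and-Rebalance Algorithm

The algorithm has three steps. It is a proof device that uses $P$, and the client never runs it.

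*Step 1.* Replace $\ell$ by a cheaper coupling density. Define the overlap of two inputs, and the law of an output that they share, by

$$T(x,x')=\int\ell(x,z)\ell(x',z)\,dQ(z),\qquad d\nu_{xx'}=\frac{\ell(x,\cdot)\ell(x',\cdot)}{T(x,x')}\,dQ.$$

Let $D(x,x')=\mathbb E|g_{xx'}(Z')-g_{xx'}(Z'')|$, where $Z',Z''$ are independent with law $\nu_{xx'}$.

**Proposition 1** (Exchange). There is a coupling density $r\le2\ell$ with

$$\iint c\,r=\mathbb E\,c(X,Z)-\frac14\iint T(x,x')D(x,x'). \tag{5}$$

*Proof:* Put $\psi_{xx'}(z)=\mathbb E\,\mathrm{sign}(g_{xx'}(z)-g_{xx'}(Z''))$ and

$$r(x,z)=\ell(x,z)\Big(1+\int\ell(x',z)\psi_{xx'}(z)\,dP(x')\Big).$$

Since $|\psi|\le1$, we have $0\le r\le2\ell$. The added term integrates to zero in $x$ because $\psi_{x'x}=-\psi_{xx'}$. It integrates to zero in $z$ because $\int\psi_{xx'}\,d\nu_{xx'}=0$. By antisymmetry, its cost is $-\frac12\iint T\int g\psi\,d\nu$, and $\int g\psi\,d\nu=D/2$. ∎

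*Step 2.* Give sample $j$ the density $\pi_j=r(\cdot,Z_j)$. Then $\bar\pi$ equals one in expectation, but not for each realization.

*Step 3.* Repair the imbalance. Each unit of mass at $x$ draws $x'\sim P$ and moves there with probability

$$a(x,x')=\big(1-\bar\pi(x')/\bar\pi(x)\big)_+,$$

taken to be zero if $\bar\pi(x)=0$. The new densities are

$$\pi_j^*(x)=\pi_j(x)-\pi_j(x)\int a(x,x')\,dP(x')+\int\pi_j(x')a(x',x)\,dP(x'). \tag{6}$$

**Proposition 2** (Rebalancing). For any probability densities $\pi_j$, the densities $\pi_j^*$ form a plan, and

$$a(x,x')\le|\bar\pi(x)-1|+|\bar\pi(x')-1|. \tag{7}$$

The cost increases by at most

$$\iint|\bar\pi(x)-1|\,\max_j|g_{xx'}(Z_j)|. \tag{8}$$

*Proof:* The mass moving from $x$ to $x'$ has density $(\bar\pi(x)-\bar\pi(x'))_+$. The net outflow at $x$ is therefore $\int(\bar\pi(x)-\bar\pi(x'))\,dP(x')=\bar\pi(x)-1$, so the result is a plan.

For Eq. (7), use $a\le|\bar\pi(x)-\bar\pi(x')|$ when $\bar\pi(x)\ge1$, and $a\le(1-\bar\pi(x'))_+$ otherwise.

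The maximum in Eq. (8) is symmetric in $x,x'$. Hence the extra cost is at most $\frac12\iint|\bar\pi(x)-\bar\pi(x')|\max_j|g_{xx'}(Z_j)|$, and the triangle inequality finishes the proof. ∎

### C. Two-Sample Analysis

For two samples, a direct construction suffices.

**Proposition 3.** Eq. (3) holds with $N=2$ provided that, for every $P$ and almost all $x,x'$,

$$K_xg_{xx'}-K_{x'}g_{xx'}\le\tfrac12\,\mathbb E|g_{xx'}(Z_1)-g_{xx'}(Z_2)|. \tag{9}$$

*Proof:* The plan $\pi_1=\pi_2=1$ has expected cost $\mathbb E\,c(X,Z)+\frac12\iint(K_xg_{xx'}-K_{x'}g_{xx'})$. Now take

$$\pi_1(x)=1+\int\mathrm{sign}\big(g_{xx'}(Z_1)-g_{xx'}(Z_2)\big)\,dP(x'),\qquad\pi_2=2-\pi_1.$$

By antisymmetry, this is a plan, and it is cheaper by $\frac14\iint|g_{xx'}(Z_1)-g_{xx'}(Z_2)|$. ∎

## V. Main Results

### A. Privacy Budget Analysis

Let $N^*(\epsilon)$ be the smallest size at which every $\epsilon$-LDP mechanism absorbs the sampling error for every cost.

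**Theorem 1** (Absorption characterizes local privacy).

(a) Let $K$ be $\epsilon$-LDP and $N\ge532e^{2\epsilon}$. For every $P$, there are a point $X'\sim P$ and a uniform index $J\in\{1,\dots,N\}$, each separately independent of $(Z_1,\dots,Z_N)$, such that $(X',Z_J)$ has exactly the law of $(X,Z)$. In particular, Eq. (3) holds for every cost.

(b) Conversely, a mechanism that absorbs the sampling error at size $N$ for every bounded cost is $(\log N)$-LDP.

(c) We have $(1+e^\epsilon)^2/12\le N^*(\epsilon)\le\lceil532e^{2\epsilon}\rceil$. Moreover, $N^*(\epsilon)\le2$ if and only if $e^\epsilon\le(1+\sqrt5)/2$.

The proof is in Appendix A. It first realizes every coupling density near $\ell$ up to a relative error. It then feeds each error into the next attempt, so that the errors cancel.

Theorem 1 involves no dimension, metric, or moment condition. For the Laplace mechanism of [3], it gives Eq. (4) for every norm and every $q\ge1$ at once.

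### B. Noise Level Analysis

By Theorem 1(b), Gaussian noise cannot absorb the sampling error for all costs. It does so for the usual Wasserstein costs. Let $m_N$ be the expected maximum of $N$ independent standard normal variables. Thus $m_2=1/\sqrt\pi$ and $m_N=\sqrt{2\log N}-o(1)$.

**Theorem 2** (Gaussian threshold). There is an absolute constant $N_0$ such that the following statements hold.

(a) If $N\ge N_0$ and $\Delta/\sigma\le\sqrt{2\log N}-5\sqrt{\log\log N}$, then Eq. (4) holds for $q=1$ and $q=2$ in every dimension $d_x\ge2$.

(b) For any $N$, if $\Delta/\sigma>m_N$, then Eq. (4) fails for $q=2$. It also fails for $q=1$ when $d_x$ is large enough in terms of $N$ and $\Delta/\sigma$.

(c) For $N=2$ and $q=2$, Eq. (4) holds if and only if $\Delta/\sigma\le m_2$.

The proof is in Appendix B. It bounds the saving (5) from below and the repair cost (8) from above, and then compares them at each input $x$.

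The threshold $\sigma m_N$ is roughly the distance at which one record stands out from the noise of all the others. Part (c) already covers the classical calibration. If $\epsilon<1$ and $\delta\le1/4$, then $\Delta/\sigma<1/\sqrt\pi$, and hence

$$\mathbb E\,W_1(P,Q_N)\le\big(\mathbb E\,W_2^2(P,Q_N)\big)^{1/2}\le\sigma\sqrt{d_x}\qquad\text{for every }N\ge2.$$

### C. Radius Analysis

In BAFDP, the targets receive no noise. Let $(X_j,Y_j)$ be independent with law $\mathbb D$ on $\mathcal X\times[0,1]^{d_y}$, and let $\tilde{\mathbb D}_N$ be the empirical measure of $(X_j+v_j,Y_j)$. We use the metric $\|x-x'\|+\|y-y'\|$, so our upper bounds also hold for the Euclidean metric. Put

$$\eta_k(N)=\begin{cases}N^{-1/2},&k=1,\\ N^{-1/2}\log(2N),&k=2,\\ N^{-1/k},&k\ge3.\end{cases}$$

**Theorem 3** (Unperturbed targets). For every $\sigma>0$, there is $C=C(\Delta,\sigma,d_x,d_y)$ such that, for all $N$,

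$$C^{-1}N^{-1/\max\{d_y,2\}}\le\sup_{\mathbb D}\mathbb E\,W_1(\mathbb D,\tilde{\mathbb D}_N)-\mathbb E\|v\|\le C\eta_{d_y}(N).$$

The proof is in Appendix C. It splits the target space recursively, and the saving at each scale pays for the input error at that scale.

**Corollary 1.** With probability at least $1-\gamma$, the distribution $\mathbb D$ lies in the $W_1$ ball around $\tilde{\mathbb D}_N$ of radius

$$\rho=\mathbb E\|v\|+C\eta_{d_y}(N)+\big(2\sigma+\Delta+\sqrt{d_y}\big)\sqrt{\frac{\log(1/\gamma)}{2N}}. \tag{10}$$

On this event, every model $\omega$ with a $G(\omega)$-Lipschitz loss has clean risk at most its noisy empirical risk plus $\rho\,G(\omega)$.

*Proof:* Given the clean data, $W_1$ is a $\sigma/\sqrt N$-Lipschitz function of the standardized noise. Its conditional mean changes by at most $(\Delta+\sqrt{d_y})/N$ when one clean sample changes. By Gaussian concentration and the bounded-differences inequality, $W_1$ is sub-Gaussian with variance proxy $(\sigma^2+(\Delta+\sqrt{d_y})^2/4)/N$. This gives Eq. (10). The risk bound follows by integrating the Lipschitz inequality over an optimal coupling. ∎

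For one-step prediction of a single traffic series, $d_y=1$. The radius then exceeds $\mathbb E\|v\|\le\sigma\sqrt{d_x}$ by $O(N^{-1/2})$, and the number of input lags affects only the constant.

## VI. Conclusion

The sampling radius and the privacy radius of a Wasserstein uncertainty set do not add. Past a finite threshold, the noise absorbs the expected sampling error completely, and absorption for all costs is equivalent to pure local privacy.

Several points remain open. We have not determined the leading constant of $N^*(\epsilon)$ or the logarithmic factor for $d_y=2$. Theorem 2 leaves a window of width $O(\sqrt{\log\log N})$, and our $N_0$, like the constant of Theorem 3, is very large. We conjecture that $\Delta/\sigma\le m_N$ is the exact condition for $q=2$, but prove this only for $N=2$. Finally, like the radius (1), our results assume independent samples, so overlapping traffic windows need further work.

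## Appendix A: Proof of Theorem 1

Put $L=e^\epsilon$ and $w(z)=\operatorname{ess\,inf}_x\ell(x,z)$. Since $\int\ell(x,z)\,dP(x)=1$, privacy gives, almost everywhere,

$$1/L\le\ell\le L,\qquad\ell/L\le w\le\min\{1,\ell\}.$$

The *mean density* of a sample-dependent plan is $\frac1N\sum_j\mathbb E[\pi_j(x)\mid Z_j=z]$. It is a coupling density. If $J$ is uniform and $X'$ is drawn from $\pi_J$, it is the density of $(X',Z_J)$.

**Lemma 1.** Let $N\ge532L^2$, and let $r$ be a coupling density with $|r-\ell|\le\ell/2$. Some plan has a mean density $r'$ with $|r'-r|\le\ell/2$.

*Proof:* Write $r_j,\ell_j,w_j$ for the values at $z=Z_j$. Put

$$\xi(x)=\frac1N\sum_jr_j(x)-1,\qquad A(x)=\frac1N\sum_jw_j\ell_j(x).$$

Let $h$ be $\xi/A$ clipped to $[-1/8,1/8]$, and make the preliminary correction

$$\pi_j(x)=r_j(x)-w_j\Big(\ell_j(x)h(x)-\int\ell_jh\,dP\Big).$$

Then $|\pi_j-r_j|\le(w_j\ell_j+w_j)/8\le\ell_j/4$. Each $\pi_j$ is thus a probability density with $\pi_j\le7\ell_j/4$. Since $\int\xi\,dP=0$, we have

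$$\bar\pi-1=o-\int o\,dP,\qquad\text{where }o=\xi-Ah.$$

We next bound $o$. Fix $x$ and put $\zeta_j^\pm=\pm(r_j(x)-1)-\ell_j(x)^2/(8L)$. Because $w_j\ge\ell_j(x)/L$,

$$|o(x)|=\big(|\xi(x)|-A(x)/8\big)_+\le\frac1N\sum_\pm\Big(\sum_j\zeta_j^\pm\Big)_+.$$

Let $\chi=\mathbb E\,\ell_1(x)^2$. Each variable $\zeta=\zeta_j^\pm$ satisfies

$$\mathbb E\zeta=-\frac{\chi}{8L},\qquad\mathbb E\zeta^2\le\Big(\frac32+\frac18\Big)^2\chi\le3\chi,\qquad\zeta\le\frac{3L}2.$$

Take $t=1/(24L)$, so that $t\zeta\le1/16$. The inequality $e^u\le1+u+u^2$ for $u\le1$ gives $\mathbb Ee^{t\zeta}\le1$. Using $u_+\le e^{u-1}$ and independence, we obtain

$$\mathbb E\big[|o(x)|\ \big|\ Z_1\big]\le\frac{2e^{-15/16}}{tN}\le\frac{19L}N.$$

Now rebalance $\pi$. By Eq. (7), $\mathbb E[a(x,x')\mid Z_1]\le76L/N$. Consider Eq. (6) for $j=1$, conditionally on $Z_1$. The subtracted term has mean at most $133L\ell_1(x)/N$. The added term has mean at most $133L/N\le133L^2\ell_1(x)/N$.

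Both means lie in $[0,\ell_1(x)/4]$, so their difference is at most $\ell_1(x)/4$ in absolute value. Together with $|\pi_1-r_1|\le\ell_1/4$ and symmetry in the samples, this proves the lemma. ∎

*Proof of (a).* Start from $\varphi_0=0$. Given $\varphi_k$ with zero marginals and $|\varphi_k|\le\ell/2$, apply Lemma 1 to $\ell+\varphi_k$ and obtain $r'_k$. Put $\varphi_{k+1}=\ell+\varphi_k-r'_k$, which has the same two properties. Then

$$\frac1n\sum_{k<n}r'_k=\ell-\frac{\varphi_n}n\longrightarrow\ell\quad\text{uniformly.}$$

Sample-dependent plans satisfy $0\le\pi_j\le N$ and form a convex, weak-* compact subset of $L^\infty(P\otimes Q^N)^N$. The mean density is a weak-* continuous linear function of the plan. Hence some plan has mean density exactly $\ell$.

Draw $(X',J)$ from this plan. Given the sample, $X'$ has law $P$ and $J$ is uniform, as required. ∎

*Proof of (b).* Fix $x_0\ne x_1$ and a measurable set $A$. Take $P=(1-\alpha)\delta_{x_0}+\alpha\delta_{x_1}$ and $c(x,z)=\mathbf 1\{x=x_1,\ z\notin A\}$. If no sample lies in $A$, the transport cost is $\alpha$. Thus Eq. (3) gives $(1-Q(A))^N\le1-K_{x_1}(A)$. Letting $\alpha\to0$ yields

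$$K_{x_1}(A)\le1-(1-K_{x_0}(A))^N\le NK_{x_0}(A). \tag{11}$$

This is $(\log N)$-LDP. ∎

*Proof of (c).* The upper bound is (a). For the lower bound, take a uniform bit, flip it with probability $1/(1+L)$, and use the cost $|x-z|$. Then $\mathrm{OT}_c=|S|/(2N)$, where $S$ is a sum of $N$ independent signs. By Hölder's inequality,

$$\mathbb E|S|\ge(\mathbb ES^2)^{3/2}(\mathbb ES^4)^{-1/2}\ge\sqrt{N/3}.$$

Hence Eq. (3) forces $12N\ge(1+L)^2$. For the same mechanism, the first inequality of Eq. (11) with $N=2$ forces $L^2\le1+L$, that is, $L\le(1+\sqrt5)/2$.

Conversely, it suffices to treat $L=(1+\sqrt5)/2$. For a set $A$, let $k_-$ and $k_+$ be the infimum and supremum of $K_x(A)$. Privacy gives

$$k_+-k_-\le\min\{(L-1)k_-,\ (1-1/L)(1-k_-)\}\le k_-(1-k_-),$$

where the last step uses $(L-1)+(1-1/L)=1$. The complement of $A$ gives $k_+-k_-\le k_+(1-k_+)$. By concavity, $k_+-k_-\le Q(A)(1-Q(A))$. Integrating this inequality over the sets $A=\{g_{xx'}>t\}$, $t\in\mathbb R$, gives Eq. (9). ∎

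## Appendix B: Proof of Theorem 2

Scale so that $\sigma=1$, and write $d=d_x$. For part (a), put

$$\lambda=\sqrt{2\log N},\qquad s=5\sqrt{\log\log N},\qquad b=d^{\,q/2-1},\qquad\theta=\|x-x'\|.$$

Only an upper bound on the diameter is used, so we set $\Delta=\lambda-s$. For large $N$, we have $3\le\Delta\le\lambda-1$. The points $x,x'$ lie in the support of $P$, the letter $C$ denotes absolute constants, and $k_x$ is the Lebesgue density of $K_x$.

**Lemma 2** (Saving). $D(x,x')\ge C^{-1}b\,\theta\lambda^{-6}$.

*Proof:* Assume $\theta>0$, and write $g=g_{xx'}$. The Lebesgue density $\nu$ of $\nu_{xx'}$ satisfies

$$\nabla\log\nu(z)=-(z-x)+\big(x'-\mathbb E[X\mid Z=z]\big),$$

and the last bracket has norm at most $\Delta$. For an orthogonal projection $\Pi$ of rank $m$, let $R^2=\mathbb E_\nu\|\Pi(z-x)\|^2$. Integration by parts gives $R^2\le m+\Delta R$, so $R\le\sqrt m+\Delta\le\lambda\sqrt m$.

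It follows that the marginal of $\nu$ along any unit vector $u'$ has density at most

$$\tfrac12\,\mathbb E_\nu|\partial_{u'}\log\nu|\le\tfrac12(1+2\Delta)\le\lambda.$$

Put $u=(x'-x)/\theta$ and write $z=x+\tau u+z_\perp$ with $z_\perp\perp u$. Consider

$$\mathcal A=\Big\{|\tau|\le4\lambda,\quad\frac1{16\lambda}\le\|z_\perp\|\le4\lambda\sqrt d\Big\}.$$

Each upper bound fails with probability at most $1/16$, by Markov's inequality. The lower bound fails with probability at most $1/8$, by the density bound in a direction orthogonal to $u$. Thus $\nu(\mathcal A)\ge3/4$.

For $z\in\mathcal A$, we have $|\partial_u\log\nu|\le5\lambda$ on the segment from $z$ to $z+u/\lambda$. Hence $\nu(z)\le e^5\nu(z+u/\lambda)$. For every real $\beta$, this gives

$$\int_{\mathcal A}|g(z+u/\lambda)-g(z)|\,d\nu\le(1+e^5)\int|g-\beta|\,d\nu.$$

Averaging over $\beta=g(Z'')$ turns the right side into $(1+e^5)D(x,x')$. It remains to show that $-\partial_ug\ge C^{-1}b\,\theta\lambda^{-5}$ on these segments.

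For $q=2$, we have $-\partial_ug=2\theta$. For $q=1$, put $\varrho=\|z_\perp\|$ and $F(\tau)=\sqrt{\tau^2+\varrho^2}$. Then $g=F(\tau-\theta)-F(\tau)$, and

$$-\partial_ug=\int_{\tau-\theta}^{\tau}F''\ge\frac{\theta\varrho^2}{(\varrho+5\lambda)^3}\ge\frac{\theta}{C\lambda^5\sqrt d}.\qquad∎$$

Take $r$ from Proposition 1, and put

$$\xi(x)=\frac1N\sum_jr(x,Z_j)-1,\qquad\bar\xi(x)=\mathbb E|\xi(x)|+N^{-1/2}.$$

Let $S_x$ be the closed unit ball around $x$.

**Lemma 3** (Imbalance). We have

$$\|\xi(x)\|_2\le2\sqrt N,\qquad\bar\xi(x)\le\frac5{\sqrt{NP(S_x)}},\qquad\bar\xi(x)\le7e^{-s^2/4}. \tag{12}$$

*Proof:* Let $S$ be a set of positive mass within distance $R$ of $x$. Jensen's inequality, applied to $\int_Sk_{x'}\,dP(x')$, gives

$$\ell(x,x+v)\le P(S)^{-1}\exp\big(R^2/2+\langle x-\mathbb E[X\mid X\in S],v\rangle\big). \tag{13}$$

Hence $\int\ell(x,z)^2\,dQ=\mathbb E\,\ell(x,x+v)\le e^{R^2}/P(S)$. Since $r\le2\ell$, we get $\|\xi(x)\|_2^2\le4e^{R^2}/(NP(S))$. The choices $S=\mathcal X$ and $S=S_x$ give the first two bounds.

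For the third, put $\Lambda=e^{\Delta^2/2+\Delta s}=Ne^{-s^2/2}$. Eq. (13) with $S=\mathcal X$ gives $K_x\{\ell(x,\cdot)>\Lambda\}\le e^{-s^2/2}$. On the complementary event, $r^2\le2\Lambda r$. Splitting $r$ over the two events gives $\mathbb E|\xi(x)|\le\sqrt{2\Lambda/N}+4e^{-s^2/2}$. Finally, $N^{-1/2}\le e^{-s^2/4}$. ∎

**Lemma 4** (Repair cost). $\mathbb E\big[|\xi(x)|\max_j|g_{xx'}(Z_j)|\big]\le Cb\,\theta\lambda\,\bar\xi(x)$.

*Proof:* Let $p=\lambda^2$, and write $g^{(q)}$ for $g_{xx'}(Z)$ under the cost of order $q$. With $u$ as above, $g^{(2)}=\theta(\theta-2\langle Z-x,u\rangle)$. Thus $\|g^{(2)}\|_p\le\theta(3\Delta+2\sqrt p)\le5\theta\lambda$.

Next, $g^{(1)}=g^{(2)}/(\|Z-x\|+\|Z-x'\|)$ and $|g^{(1)}|\le\theta$. Therefore

$$|g^{(1)}|\le\frac{4|g^{(2)}|}{\sqrt d}+\theta\,\mathbf 1\{\|Z-x\|<\sqrt d/4\}. \tag{14}$$

The density of $Z$ is at most $(2\pi)^{-d/2}$, and the unit ball has volume at most $(2\pi e/d)^{d/2}$. So the event in Eq. (14) has probability at most $(e/16)^{d/2}\le e^{-d/2}$. Its indicator has $L^p$ norm at most $e^{-d/(2p)}\le\sqrt{p/d}$.

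For both costs, we conclude that $\|g^{(q)}\|_p\le21b\,\theta\lambda$. Taking a maximum over $N$ samples multiplies this by at most $N^{1/p}=\sqrt e$. Hölder's inequality now bounds the expectation in the lemma by

$$Cb\,\theta\lambda\,\|\xi(x)\|_1^{1-2/p}\|\xi(x)\|_2^{2/p}\le Cb\,\theta\lambda\,\bar\xi(x)\,(2N)^{2/p}.$$

Here we used Eq. (12) and $\bar\xi\ge N^{-1/2}$. The last factor is at most $e^2$. ∎

The next lemma produces the constant $\sqrt2$. It shows that an input with a large imbalance must also overlap strongly with other inputs.

**Lemma 5** (Comparison). For every $x$ in the support of $P$,

$$\bar\xi(x)\int\theta\,dP(x')\le C\lambda^{5/2}e^{-s^2/4}\int T(x,x')\,\theta\,dP(x').$$

*Proof:* The Cauchy–Schwarz inequality gives

$$T(x,x')\ge\Big(\int_{\mathbb R^d}\sqrt{k_xk_{x'}}\,dz\Big)^2=e^{-\theta^2/4}\ge e^{-\Delta^2/4}. \tag{15}$$

Write $S=S_x$ and $\mu=P(S)>0$. If $\mu\ge1/2$, then Eq. (12) gives $\bar\xi(x)\le8e^{-\lambda^2/4}\le8e^{-s^2/4}T(x,x')$ for all $x'$, and we are done.

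Suppose $\mu<1/2$. Let $\Phi$ be the standard normal distribution function. Put $f(z)=\int_{S^c}\ell(x',z)\,dP(x')\in(0,1)$, and define $t$ by $K_xf=\Phi(-t)$. Then

$$\int T\theta\,dP(x')\ge\int_{S^c}T\,dP(x')=\Phi(-t),\qquad\int\theta\,dP(x')\le\lambda.$$

It therefore suffices to prove

$$\bar\xi(x)\le C\lambda^{3/2}e^{-s^2/4}\,\Phi(-t). \tag{16}$$

For $t\le0$, this follows from the third bound in Eq. (12).

Let $t>0$. By the Neyman–Pearson lemma for Gaussian shifts, the map $x'\mapsto\Phi^{-1}(K_{x'}f)$ is 1-Lipschitz. We also have the identity

$$\int_SK_{x'}f\,dP(x')=\int f(1-f)\,dQ=\int_{S^c}K_{x'}(1-f)\,dP(x').$$

Together, these give $\mu\,\Phi(1-t)\ge\frac12\Phi(t-\Delta)$. Since $\mu<1/2$, it follows that $t<(\Delta+1)/2\le\Delta-1$.

The standard normal tail bounds give $\Phi(-y)\ge e^{-y^2/2}/(3\lambda)$ for $0\le y\le\lambda-1$, and $\Phi(1-t)\le2e^{-(t-1)^2/2}$. The second bound in Eq. (12) now yields

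$$\frac{\bar\xi(x)^2}{\Phi(-t)^2}\le\frac{50\,\Phi(1-t)}{N\,\Phi(t-\Delta)\,\Phi(-t)^2}\le C\lambda^3\exp\Big(\frac{\Delta^2-\lambda^2-1}{2}+t(t+1-\Delta)\Big).$$

Here $t(t+1-\Delta)\le0$ and $\Delta^2-\lambda^2\le-s^2$, which proves Eq. (16). ∎

*Proof of (a).* Let $H=\iint T\theta$. By Proposition 1 and Lemma 2, the exchange saves at least $C^{-1}b\lambda^{-6}H$. By Proposition 2 and Lemmas 4 and 5, the expected repair cost is at most

$$Cb\lambda^{7/2}e^{-s^2/4}H\le Cb\lambda^{-9}H.$$

For $N$ above an absolute constant, we obtain

$$\mathbb E\,W_q^q(P,Q_N)\le\mathbb E\|v\|^q-C^{-1}b\lambda^{-6}H, \tag{17}$$

which implies Eq. (4). ∎

*Proof of (b).* After a translation, $\mathcal X$ contains $0$ and a point $x$ with $\theta=\|x\|>m_N$. Take $P=(1-\alpha)\delta_0+\alpha\delta_x$ with $\alpha\le1/N$, and let $g=g_{0x}$. An optimal plan assigns all the mass at $x$ to a sample minimizing $g$. Hence

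$$\frac{\mathbb E\,\mathrm{OT}_c(P,Q_N)-\mathbb E\,c(X,Z)}{\alpha}=\mathbb E\min_jg(Z_j)-K_xg\ \xrightarrow{\alpha\to0}\ \mathbb E\min_jg(v_j)-\mathbb E\,g(x+v).$$

For $q=2$, we have $g(z)=\theta^2-2\langle x,z\rangle$, so the limit is $2\theta(\theta-m_N)>0$.

For $q=1$, let $d\to\infty$. At $z=v_j$ and at $z=x+v$, the difference $2\sqrt d\,g^{(1)}-g^{(2)}$ tends to zero in probability. It is bounded in $L^2$ by Eq. (14), so it tends to zero in $L^1$. Thus $2\sqrt d$ times the displayed limit tends to $2\theta(\theta-m_N)>0$. ∎

*Proof of (c).* Necessity is (b). For sufficiency, the left side of Eq. (9) equals $2\theta^2$. The right side is

$$\theta\,\mathbb E|\langle u,Z_1-Z_2\rangle|\ge\theta\,\mathbb E|\langle u,v_1-v_2\rangle|=2\theta/\sqrt\pi.$$

So Eq. (9) holds whenever $\theta\le1/\sqrt\pi$. ∎

## Appendix C: Proof of Theorem 3

Let $\Gamma(P)=\iint\|x-x'\|\,dP\,dP$. Fix $n_0$ large enough for Theorem 2(a) to apply. By Eqs. (15) and (17) and monotonicity in the sample size, there is $\kappa\in(0,1]$, depending only on $\Delta/\sigma$ and $d_x$, such that

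$$\mathbb E\,W_1(P,Q_n)\le\mathbb E\|v\|+\big(2\cdot\mathbf 1\{n<n_0\}-\kappa\big)\Gamma(P) \tag{18}$$

for every $P$ and $n\ge1$. For $n<n_0$, this follows from the independent coupling, whose expected cost is at most $\mathbb E\|v\|+\Gamma(P)$.

*Step 1: Partition.* Starting from the whole space, split each cell at a median of one target coordinate, cycling through the coordinates. Break ties with an independent uniform variable attached to each sample. Level $l$ then has $2^l$ cells $B$, each of probability $2^{-l}$.

Let $\mathbb D_B$ be the conditional law in $B$, and let $\Gamma_B$ be the value of $\Gamma$ at its input marginal. The splits confine the targets of $B$ to a box, whose diameter we call $h_B$. Let $\Gamma_l$ and $h_l$ be the averages of these quantities over level $l$. Each level halves the average side length in one coordinate, so $h_l\le2d_y2^{-l/d_y}$.

Let $N_B$ count the samples in $B$. Put

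$$\mathbb D^{(l)}=\sum_{B\text{ at level }l}\frac{N_B}N\,\mathbb D_B,\qquad a_l=\sqrt{2^l/N}.$$

Note that $\mathbb D^{(0)}=\mathbb D$. Let $m\ge0$ be the largest integer with $2^m\le\kappa^2N/(25n_0)$. If there is none, then $N$ is bounded, and the trivial estimate $\mathbb E\,W_1\le\mathbb E\|v\|+\Delta+\sqrt{d_y}$ suffices.

*Step 2: Transport within cells.* Condition on the cell memberships and apply Eq. (18) to the inputs in each cell. The targets then move by at most $h_B$. Since $\mathbb E[N_B\mathbf 1\{N_B<n_0\}]\le n_0$, we obtain, for $l\le m$,

$$\mathbb E\,W_1(\tilde{\mathbb D}_N,\mathbb D^{(l)})\le\mathbb E\|v\|+h_l-\Big(\kappa-\frac{2n_02^l}N\Big)\Gamma_l\le\mathbb E\|v\|+h_l-\frac\kappa2\Gamma_l. \tag{19}$$

*Step 3: Transport between levels.* A cell $B$ at level $l$, with children $B'$ and $B''$, contributes

$$\frac{N_{B'}-N_{B''}}{2N}\,(\mathbb D_{B'}-\mathbb D_{B''})$$

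to $\mathbb D^{(l+1)}-\mathbb D^{(l)}$. We have $\mathbb E|N_{B'}-N_{B''}|\le\sqrt{N2^{-l}}$. Two independent points of $B$ lie in different children with probability $1/2$, so $W_1(\mathbb D_{B'},\mathbb D_{B''})\le2\Gamma_B+h_B$. Therefore

$$\mathbb E\,W_1(\mathbb D^{(l+1)},\mathbb D^{(l)})\le a_l(\Gamma_l+h_l). \tag{20}$$

*Step 4: Cancellation.* Put $\mathcal E=\mathbb E\,W_1(\mathbb D,\tilde{\mathbb D}_N)-\mathbb E\|v\|$. By Eqs. (19) and (20), for every $l\le m$,

$$\mathcal E\le h_l-\frac\kappa2\Gamma_l+\sum_{k<m}a_k(\Gamma_k+h_k).$$

Average these inequalities with weights $2a_l/\kappa$ for $l<m$, placing the remaining weight on $l=m$. This is possible because $\sum_{l<m}a_l\le a_m/(\sqrt2-1)<\kappa/2$. The positive terms $a_k\Gamma_k$ cancel, leaving

$$\mathcal E\le h_m+\Big(1+\frac2\kappa\Big)\sum_{l<m}a_lh_l\le CN^{-1/d_y}+\frac C{\sqrt N}\sum_{l<m}2^{l(1/2-1/d_y)}\le C\eta_{d_y}(N).$$

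For the lower bound, take the input to be constant. Then $\mathcal E$ equals the expected $W_1$ distance between the target law and its empirical measure. For a balanced two-point law, this is at least $C^{-1}N^{-1/2}$, as in the proof of Theorem 1(c). For the uniform law it is at least $C^{-1}N^{-1/d_y}$, because $N$ balls of radius $(2N)^{-1/d_y}/2$ cover at most half of the cube. ∎
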